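# The Variational Sum of Monotone Operators through a Single Estimate

Claude

*Autonomous unpublished manuscript*

Let $A$ and $B$ be maximal monotone operators on a real Hilbert space. Attouch, Baillon and Théra proved that the sums of their Yosida approximations graph-converge to $\overline{A+B}$ whenever this closure is maximal monotone. They also proved that the limit is $\partial(f+g)$ when $A=\partial f$ and $B=\partial g$, with $f,g$ convex, lower semicontinuous and finite at a common point. We derive both theorems from one elementary estimate, which compares the solution of the regularized equation with an approximate solution of the unregularized one. The argument takes place in the norm topology and needs no a priori bound, no weak compactness and no Mosco-convergence.

*Keywords:* maximal monotone operator, variational sum, Yosida approximation, resolvent, graph-convergence, subdifferential, Fenchel conjugate.

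*Mathematics Subject Classification:* 47H05, 52A41.

## 1. Regularizing a sum, an introduction

Throughout, $H$ is a real Hilbert space and $A,B:H\rightrightarrows H$ are maximal monotone. An operator is identified with its graph, and a bar denotes norm closure in $H\times H$.

The pointwise sum $A+B$ need not be maximal monotone. Maximality is restored if at least one of the two operators is replaced by its *Yosida approximation*
$$A_\lambda:=\frac1\lambda\big(I-(I+\lambda A)^{-1}\big),\qquad\lambda>0.$$
Put $A_0:=A$, $B_0:=B$ and $\mathcal I:=\{(\lambda,\mu)\mid\lambda\ge0,\ \mu\ge0,\ \lambda+\mu>0\}$, and write $\lim_{\mathcal F}$ for the limit as $(\lambda,\mu)\to(0,0)$ in $\mathcal I$. For $y\in H$ and $(\lambda,\mu)\in\mathcal I$, the equation
$$u_{\lambda,\mu}+A_\lambda u_{\lambda,\mu}+B_\mu u_{\lambda,\mu}\ni y \tag{1.1}$$
has exactly one solution. Attouch, Baillon and Théra [2] studied its behaviour along $\mathcal F$ and defined the *variational sum*
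$$A\underset{v}{+}B:=\operatorname{graph-}\liminf_{\mathcal F}\,(A_\lambda+B_\mu).$$
Their main theorem [2; Theorem 6.1] states that, if $\overline{A+B}$ is maximal monotone, then $u_{\lambda,\mu}$ norm-converges to $(I+\overline{A+B})^{-1}y$ and
$$A\underset{v}{+}B=\overline{A+B}.$$
Its companion [2; Theorem 7.2] states that, for convex lower semicontinuous proper functions $f,g$ whose domains meet,
$$\partial f\underset{v}{+}\partial g=\partial(f+g).$$

The two original proofs are unrelated. The first follows the method of Brézis, Crandall and Pazy [5]. It bounds the solutions, extracts a weak limit, identifies it by maximality, and then recovers strong convergence from convergence of the norms. The second rests on the Mosco-convergence of monotone families and on Attouch's theorem on the convergence of subdifferentials [1].

Here we start from the expected limit instead of extracting it, and we ask:

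*How far can $u_{\lambda,\mu}$ be from a point which almost solves $u+Au+Bu\ni y$?*

If $\xi\in Av$ and $\eta\in Bv$, the answer is
$$\|u_{\lambda,\mu}-v\|^2\le\|y-v-\xi-\eta\|^2+\lambda\|\xi\|^2+\mu\|\eta\|^2.$$
Section 3 proves this in a few lines, and section 4 reads off the main theorem. Section 5 applies the same estimate, with one more error term, to subdifferentials. Section 6 tests the estimate on an example.

Let us situate this among earlier contributions. Revalski and Théra [14] carried the variational sum to reflexive spaces and compared it with an *extended sum*, built from enlargements of the operators. The closest work is that of García [7] (see also [8]), who proved that the variational sum has closed graph and contains the extended sum, hence the pointwise sum. Together with the formula of Hiriart-Urruty and Phelps [10] for $\partial(f+g)$, this gives the shortest earlier route to the two theorems that we know of.

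We claim no novelty for the device of completing a square to absorb the Yosida parameter. It occurs in the proof of [2; Theorem 7.3]. We also recall it, in the form $\langle A_\lambda x-\xi,x-v\rangle\ge-\frac\lambda4\|\xi\|^2$ for $\xi\in Av$, from Pennanen, Revalski and Théra [13] and from [7]. We have not compared our computation with those two texts line by line, and for $y=v+\xi+\eta$ it may well agree with theirs. The simplification is that the residual $y-v-\xi-\eta$ and the defect of monotonicity both stay inside the estimate. Convergence of the resolvents then follows directly, and the extended sum, its weak closures and the closedness theorem are no longer needed.

## 2. Resolvents, conjugates, graph-convergence

We use three classical facts and nothing from [2].

**(a)** A monotone operator $T$ is maximal if and only if $I+T$ is onto, and then $(I+T)^{-1}$ is single-valued (Minty [11]). The subdifferential of a convex lower semicontinuous proper function on $H$ is maximal monotone (Moreau [12]).

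**(b)** For $\lambda>0$, $A_\lambda$ is maximal monotone, everywhere defined and Lipschitz continuous. Adding an everywhere defined Lipschitz monotone operator preserves maximal monotonicity [4; Proposition 2.6 and Lemma 2.4].

**(c)** Let $h:H\to\mathbb R\cup\{+\infty\}$ be convex and proper, and set $h^*(q):=\sup_z\{\langle q,z\rangle-h(z)\}$. If $h$ is lower semicontinuous or bounded below, then $h^{**}$ is the lower semicontinuous hull of $h$ (Fenchel–Moreau, see [6; Chapter I]).

Facts (a) and (b) make (1.1) uniquely solvable. Fact (c) serves only in section 5. By the definition of $A_\lambda$, we have $a\in A(x-\lambda a)$ whenever $a\in A_\lambda x$, and this is trivially true for $\lambda=0$. So (1.1) provides $a=a_{\lambda,\mu}$ and $b=b_{\lambda,\mu}$ such that
$$u_{\lambda,\mu}+a+b=y,\qquad a\in A(u_{\lambda,\mu}-\lambda a),\qquad b\in B(u_{\lambda,\mu}-\mu b). \tag{2.2}$$
The cases $\lambda=0$ and $\mu=0$ will therefore need no separate treatment.

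A pair belongs to the *lower limit* of the graphs $A_\lambda+B_\mu$ if its distance to them tends to $0$ along $\mathcal F$. It belongs to the *upper limit* if this holds along some sequence $(\lambda_n,\mu_n)\to(0,0)$ in $\mathcal I$. The common value of the two limits, when they agree, is the *graph-limit*. We include the proof of the following standard remark.

**Proposition 2.1.** *Let $T$ be maximal monotone. If $\lim_{\mathcal F}u_{\lambda,\mu}=(I+T)^{-1}y$ for every $y\in H$, then $\operatorname{graph-}\lim_{\mathcal F}(A_\lambda+B_\mu)=T$.*

**Proof.** Let $(x,p)\in T$ and take $y=x+p$. The pairs $(u_{\lambda,\mu},y-u_{\lambda,\mu})\in A_\lambda+B_\mu$ tend to $(x,p)$, so $T$ lies in the lower limit. If $(x',p')$ is in the upper limit, the monotonicity of $A_\lambda+B_\mu$, tested against these pairs, gives $\langle p'-p,x'-x\rangle\ge0$ in the limit. Since $(x,p)\in T$ is arbitrary and $T$ is maximal, $(x',p')\in T$. $\square$

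## 3. An estimate for the regularized equation

**Proposition 3.1.** *Let $v,\xi,\eta\in H$ and $\varepsilon\ge0$ satisfy*
$$\langle a-\xi,s-v\rangle+\langle b-\eta,t-v\rangle\ge-\varepsilon\qquad\text{for all }(s,a)\in A,\ (t,b)\in B. \tag{3.3}$$
*Then, for every $y\in H$ and $(\lambda,\mu)\in\mathcal I$,*
$$\|u_{\lambda,\mu}-v\|^2+\lambda\|a_{\lambda,\mu}\|^2+\mu\|b_{\lambda,\mu}\|^2\le\|y-v-\xi-\eta\|^2+\lambda\|\xi\|^2+\mu\|\eta\|^2+2\varepsilon. \tag{3.4}$$

**Proof.** Put $e:=u_{\lambda,\mu}-v$ and $r:=y-v-\xi-\eta$. Apply (3.3) to the two points given by (2.2). Since $s-v=e-\lambda a$, $t-v=e-\mu b$ and $a+b-\xi-\eta=r-e$, we get
$$-\varepsilon\le\langle r-e,e\rangle+\lambda\langle\xi-a,a\rangle+\mu\langle\eta-b,b\rangle.$$
Now apply $2\langle w-z,z\rangle\le\|w\|^2-\|z\|^2$ to each of the three terms. $\square$

## 4. When the closure of $A+B$ is maximal monotone

**Theorem 4.1.** [2; Theorem 6.1] *Let $A$ and $B$ be maximal monotone, and assume that $\overline{A+B}$ is maximal monotone. Then, for every $y\in H$, the solutions $u_{\lambda,\mu}$ of (1.1) norm-converge along $\mathcal F$ to the solution $u$ of $u+\overline{A+B}(u)\ni y$. Consequently,*
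$$A\underset{v}{+}B=\operatorname{graph-}\lim_{\mathcal F}(A_\lambda+B_\mu)=\overline{A+B}.$$

**Proof.** Let $\xi\in Av$ and $\eta\in Bv$. By monotonicity, (3.3) holds with $\varepsilon=0$. Hence (3.4) and the triangle inequality give
$$\limsup_{\mathcal F}\|u_{\lambda,\mu}-u\|\le\|v-u\|+\|y-v-\xi-\eta\|.$$
The right-hand side can be made arbitrarily small, because $(u,y-u)$ lies in the closure of the set of pairs $(v,\xi+\eta)$. Thus $u_{\lambda,\mu}\to u$, and Proposition 2.1 applies. $\square$

**Remark 4.2.** If $y=u+\xi+\eta$ with $\xi\in Au$ and $\eta\in Bu$, then (3.4) gives the rate
$$\|u_{\lambda,\mu}-u\|^2\le\lambda\|\xi\|^2+\mu\|\eta\|^2. \tag{4.5}$$
Such a decomposition exists for every $y$ when $A+B$ itself is maximal monotone. Error bounds with only one operator regularized go back to Attouch, Moudafi and Riahi [3].

## 5. When $A$ and $B$ are subdifferentials

In this section $f,g:H\to\mathbb R\cup\{+\infty\}$ are convex, lower semicontinuous and proper, with $\operatorname{dom}f\cap\operatorname{dom}g\ne\emptyset$, and $A=\partial f$, $B=\partial g$. By (a), $\partial(f+g)$ is maximal monotone. It may be larger than $\overline{A+B}$, which is the reason for the term $\varepsilon$ in (3.4). To make this term small we use the conjugacy argument which underlies the formula of [10].

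**Theorem 5.1.** [2; Theorem 7.2] *Under these assumptions, for every $y\in H$, the solutions $u_{\lambda,\mu}$ of (1.1) norm-converge along $\mathcal F$ to $u:=(I+\partial(f+g))^{-1}y$. Consequently,*
$$\partial f\underset{v}{+}\partial g=\operatorname{graph-}\lim_{\mathcal F}\big((\partial f)_\lambda+(\partial g)_\mu\big)=\partial(f+g).$$

**Proof.** Put $p:=y-u\in\partial(f+g)(u)$. The values $f(u)$ and $g(u)$ are finite, so we may define
$$F(z):=f(u+z)-f(u),\qquad G(z):=g(u+z)-g(u).$$
Since $F(0)=G(0)=0$, the conjugates $F^*$ and $G^*$ are nonnegative. For $a\in\partial f(s)$ and $\xi\in H$,
$$\langle a-\xi,s-u\rangle\ge F(s-u)-\langle\xi,s-u\rangle\ge-F^*(\xi),$$
and likewise for $g$. Hence (3.3) holds with $v=u$ and $\varepsilon=F^*(\xi)+G^*(\eta)$, whenever this number is finite.

Consider the nonnegative convex proper function
$$k(q):=\inf\{F^*(\xi)+G^*(\eta)\mid\xi+\eta=q\}.$$
By (c), $k^*=F^{**}+G^{**}=F+G\ge\langle p,\cdot\rangle$, that is, $k^{**}(p)\le0$. By (c) again, the lower semicontinuous hull of $k$ vanishes at $p$. So there are $\xi_n,\eta_n$ with $\xi_n+\eta_n\to p$ and $\varepsilon_n:=F^*(\xi_n)+G^*(\eta_n)\to0$. For each fixed $n$, (3.4) gives
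$$\limsup_{\mathcal F}\Big(\|u_{\lambda,\mu}-u\|^2+\lambda\|a_{\lambda,\mu}\|^2+\mu\|b_{\lambda,\mu}\|^2\Big)\le\|p-\xi_n-\eta_n\|^2+2\varepsilon_n. \tag{5.6}$$
Letting $n\to\infty$ shows that the left-hand side is zero, and Proposition 2.1 applies. $\square$

The two extra terms in (5.6) also yield the description of $\partial(f+g)$ by subgradients at nearby points.

**Corollary 5.2.** [2; Theorem 7.3] *Under the same assumptions, $p\in\partial(f+g)(x)$ if and only if there exist $a_n\in\partial f(s_n)$ and $b_n\in\partial g(t_n)$ such that*
$$s_n\to x,\qquad t_n\to x,\qquad a_n+b_n\to p,\qquad\liminf_{n\to\infty}\langle b_n,s_n-t_n\rangle\ge0.$$

**Proof.** Let $p\in\partial(f+g)(x)$, and let $u_n,a_n,b_n$ solve (2.2) with $y=x+p$ and $\lambda=\mu=1/n$. By (5.6), $u_n\to x$ and $(\|a_n\|^2+\|b_n\|^2)/n\to0$. Hence $s_n:=u_n-a_n/n$ and $t_n:=u_n-b_n/n$ tend to $x$. Moreover, $a_n+b_n=y-u_n\to p$ and $\langle b_n,s_n-t_n\rangle=\langle b_n,b_n-a_n\rangle/n\to0$.

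For the converse, which is as in [2], add the two subgradient inequalities at any $z\in H$:
$$f(z)+g(z)\ge f(s_n)+g(t_n)+\langle a_n+b_n,z-s_n\rangle+\langle b_n,s_n-t_n\rangle.$$
By lower semicontinuity, $f(z)+g(z)\ge f(x)+g(x)+\langle p,z-x\rangle$. $\square$

## 6. An example: two opposite skew operators

We use a variant of an example from [9] (see [8; section 4]). Let $H$ be the complex space $\ell^2$, regarded as a real Hilbert space, with unit vectors $e_k$, $k\ge1$. Define $(Ax)_k:=ikx_k$ on its natural domain, and put $B:=-A$. Both operators are maximal monotone. Their sum is zero on a dense proper subspace, so $\overline{A+B}=0$ is maximal monotone while $A+B$ is not. A direct computation gives
$$(A_\lambda+B_\lambda)e_k=\frac{2\lambda k^2}{1+\lambda^2k^2}\,e_k.$$
Take $y=e_k$ and $\lambda=\mu=1/(2k^2)$. Then $u=e_k$, the right-hand side of (4.5) equals $1$, and
$$\|u_{\lambda,\lambda}-u\|=\frac{4k^2}{8k^2+1}\ge\frac49.$$
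Thus (4.5) is attained up to a constant factor for arbitrarily small $\lambda$. The example also shows that the convergence in Theorem 4.1 need not be uniform for $y$ in the unit ball.
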